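# Higher Order Statistics Can Create Traps: On Attractors of the Limit Models of UMDA and FDA

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether higher order statistics can give an estimation of distribution algorithm a trap that first-order statistics do not have. We study the limit (infinite population) models of the univariate marginal distribution algorithm (UMDA) and of the factorized distribution algorithm (FDA) with a fixed Markov chain, both with two-tournament selection. For every objective function, each exponentially stable fixed point of FDA is also one of UMDA. However, FDA can have new attractors that contain no fixed point. For every large odd $N$, we construct an injective unimodal function of $N$ bits, not matched to the chain, with two properties. The limit model of UMDA converges to the optimum from every positive initial distribution, and does so in polynomially many generations from the uniform one. The limit model of FDA, started at or near the uniform distribution, never converges and never gives any point more than a constant times its uniform probability. This trap survives inverse polynomial perturbations in every generation. A variant of the function traps the limit model of UMDA in the same way.**

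***Index Terms*—Attractor, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), heuristic function, stability, univariate marginal distribution algorithm (UMDA).**

## I. Introduction

An estimation of distribution algorithm (EDA) repeatedly samples a probability model, selects good samples, and refits the model. Zhang [1] compared two such algorithms through their limit models.

- UMDA [2] keeps the marginal distribution of each variable.
- FDA [3], in the form studied in [1], keeps the joint distribution of each pair of neighbors on a fixed chain.

He showed that every strict local maximum is a stable fixed point for UMDA, while some of these points are unstable for FDA. He concluded that higher order statistics should improve the chance of finding the optimum, even for a general objective function.

This comparison counts the traps that FDA removes. Whether FDA also adds traps appears not to have been asked, and the known results suggest that it does not. An EDA that fits the selected distribution exactly converges globally [4]. So does FDA with truncation selection on a class of additively decomposable functions [5]. Unnecessary dependencies can increase the required population size [6], but that is a sampling effect, and it is absent from limit models.

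Work on the dynamics of univariate EDAs has concentrated on fixed points [1], [7]. Rastegar and Hariri [8] raised the possibility of cycles for the differential equation of the compact genetic algorithm, and dismissed it by assuming that the vector field has a potential. In population genetics, Weissman [9] recently found stable polymorphisms and cycles under constant haploid selection with recombination. His mechanism needs linkage disequilibrium, which UMDA removes in every generation.

We show that FDA adds no exponentially stable fixed point (Theorem 1), but that it can add an attractor (Theorem 2). On the function that we construct, UMDA has no trap for any positive initial distribution, while FDA does no better than blind sampling, up to a constant factor. The mechanism is a periodic force with mean zero that holds the model near a saddle, as in the Paul trap [10]. It works because $(1+\epsilon)(1-\epsilon)<1$.

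Several ingredients have antecedents. The trace argument in Theorem 1 is the analog of volume preservation in multipopulation replicator dynamics [11]. Discrete steps are known to contract volume in coordination games [12]. Lemma 3 is a form of the construction of nontransitive dice [13], and Lemma 5 uses a signaling game [14].

## II. Preliminaries

Let $\Omega=\{-1,1\}^N$, and let $\mathbf 1$ denote an all-ones string. The distance $d$ between probability density functions (pdfs) is the $L_1$ distance. A pdf is *degenerate* if it is concentrated on one point. As in [1], $PF(1)$ is the set of product pdfs, and $PF(2)$ is the set of Markov chains

$$p(x)=\frac{\prod_{i=1}^{N-1}p(x_i,x_{i+1})}{\prod_{i=2}^{N-1}p(x_i)},\qquad 0/0=0. \tag{1}$$

We call the pdfs $p(x_i,x_{i+1})$ the *pair marginals* of $p$.

To *cut* the edge $(j,j+1)$ of $p\in PF(2)$ is to replace $p$ by the product of its marginals on the two sides of that edge. The other pair marginals do not change. By the Markov property, the cut moves $p$ by the distance

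$$\sum_{x_j,x_{j+1}}|p(x_j,x_{j+1})-p(x_j)p(x_{j+1})|=|\operatorname{Cov}(x_j,x_{j+1})|. \tag{2}$$

A fixed point $p$ of a map $\Phi$ is *exponentially stable* if $d(\Phi^t(q),p)\le C\vartheta^t d(q,p)$ for some $C$, some $\vartheta<1$, all $t\ge0$, and all $q$ near $p$.

## III. UMDA and FDA

Let $f:\Omega\to\mathbb R$ be the function to be maximized. Two-tournament selection turns $p$ into

$$p^s(x)=p(x)\Big[1+\sum_{x'}p(x')\operatorname{sgn}\big(f(x)-f(x')\big)\Big].$$

This is (10) of [1]. If $X,X'$ are independent samples from $p$, then for every function $T$,

$$E_{p^s}T=E_pT+E\big[T(X)\operatorname{sgn}(f(X)-f(X'))\big]. \tag{3}$$

Primes will mark quantities belonging to the second sample, and hats will mark values in the next generation.

The UMDA heuristic function $\Phi_1$ sends $p\in PF(1)$ to the product of the univariate marginals of $p^s$. The FDA heuristic function $\Phi_2$ sends $p\in PF(2)$ to the chain (1) with the pair marginals of $p^s$. The *limit models* are the iterations of these maps.

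An *$\eta$-orbit* of $\Phi_2$ is a sequence $p_0,p_1,\dots$ in $PF(2)$ such that:

- each pair marginal of $p_0$ is within distance $\eta$ of the uniform one;
- each pair marginal of $p_{t+1}$ is within distance $\eta$ of that of $p_t^s$.

The limit model started within distance $\eta$ of the uniform pdf is an example. An $\eta$-orbit of $\Phi_1$ is defined in the same way, with $PF(1)$ and univariate marginals.

## IV. Attractors of the Limit Models of UMDA and FDA

### A. Exponentially Stable Fixed Points

For $y\in\Omega$ and a set $I$ of positions, let $y^I$ be $y$ with the bits in $I$ flipped.

**Theorem 1:** Let $f$ be arbitrary. The exponentially stable fixed points of $\Phi_2$ are exactly the degenerate pdfs at points $y$ with $f(y^I)<f(y)$ for every nonempty interval $I$. Those of $\Phi_1$ are exactly the degenerate pdfs at strict local maxima.

*Proof:* Let $p$ be a nondegenerate fixed point of $\Phi_2$. Since $p(x)^2\le p^s(x)\le 2p(x)$, the chains with the same support as $p$ form an invariant manifold. Its coordinates are the initial and transition probabilities that lie in $(0,1)$ and whose conditioning events have positive probability.

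Let $\theta$ be one coordinate, and write
$$p=\nu\theta P_++\nu(1-\theta)P_-+(1-\nu)P_0,$$
where $\nu$ is the probability of the conditioning event. Neither $\nu$ nor the conditional pdfs $P_+,P_-,P_0$ depend on $\theta$. Let $B$ be the antisymmetric bilinear form with kernel $\operatorname{sgn}(f(x)-f(x'))$, and put $W_\pm=1+B(P_\pm,p)$. Then

$$\hat\theta=\theta+\theta(1-\theta)\frac{W_+-W_-}{\theta W_++(1-\theta)W_-}. \tag{4}$$

At the fixed point, $W_+=W_-$. Moreover,
$$\partial_\theta(W_+-W_-)=\nu B(P_+-P_-,P_+-P_-)=0.$$
Thus every diagonal entry of the Jacobian is $1$. Its spectral radius is at least $1$, so $p$ is not exponentially stable.

Next, let $y$ beat all its interval flips, and let $\theta=1-p(y)$ be small. Suppose a sample differs from $y$ on a nonempty set that is not an interval. Then it agrees with $y$ at some position and differs on both sides of it. By the Markov property, this has probability at most $N\theta^2/(1-\theta)$. Hence $1-p^s(y)=O(\theta^2)$. A union bound over the positions gives $1-\Phi_2(p)(y)=O(\theta^2)$, which implies exponential stability.

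Conversely, let $f(y^I)\ge f(y)$ for an interval $I$. The pdfs on $\{y,y^I\}$ form an invariant subset of $PF(2)$, on which the mass of $y^I$ never decreases.

For $\Phi_1$, take $\nu=1$ and use single positions instead of intervals. ■

*Remark 1:* The treatment of degenerate pdfs extends Theorems 2, 3, 6, and 7 of [1]. Judging by its title, the report [15], which we have not seen, may overlap with Theorem 1. We include the theorem to show why the trap below has to move.

### B. A Trap That Only FDA Has

**Theorem 2:** There are constants $C_1,C_2$ such that the following holds for all large $n$, with $N=2n+37$ and $\eta=n^{-C_1}$. There is an injective function $f$ on $\Omega$, computable in time polynomial in $N$, whose only local maximum is $\mathbf 1$ and which has two properties.

1) Let $0<\varepsilon\le1/2$, and let $p\in PF(1)$ satisfy $p(x_i=1)\ge\varepsilon$ for all $i$. Then $\Phi_1^t(p)(\mathbf 1)\ge1-\varepsilon$ for all $t\ge(N+\log(1/\varepsilon))^{C_2}$.

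2) No $\eta$-orbit of $\Phi_2$ converges, and every $\eta$-orbit satisfies $p_t(x)\le2^{39-N}$ for all $x$ and $t$.

The idea is as follows. Eight *clock bits* oscillate. Raising a further bit $b$ always improves $f$, so UMDA sets $b=1$, after which the problem is easy. FDA instead uses $b$ to pass the value of a clock bit along the chain. The probability of $b=-1$ then oscillates, and this oscillation holds $2n$ other bits near the uniform distribution. Those bits in turn supply the randomness that the clock needs.

We need three lemmas, which are proved in the Appendix. Lemmas 4 and 5 apply to both finite and infinite sequences.

**Lemma 3:** Let $r\ge1$, $J=4r+2$, and $\tau=1/(3J)$. For $\omega=(\alpha,\beta,\varphi)\in[-\tau,\tau]^r\times[-\tau,\tau]^r\times[-\tau,\tau]$, there is a pdf $\pi_\omega$ on $\{0,\dots,J-1\}$, affine in $\omega$ with rational coefficients, with the following properties.

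1) For independent $D\sim\pi_\omega$ and $D'\sim\pi_{\omega'}$,
$$E\operatorname{sgn}(D-D')=\alpha\cdot\beta'-\beta\cdot\alpha'+\varphi-\varphi'. \tag{5}$$

2) For $U\in[0,1)$, let $D(\omega,U)$ be the least $i$ with $\pi_\omega\{0,\dots,i\}>U$. If $\varphi'-\varphi\ge3\max(\|\alpha-\alpha'\|_\infty,\|\beta-\beta'\|_\infty)$, then $D(\omega',U)\ge D(\omega,U)$.

**Lemma 4:** For every $\tau>0$, there are rational multilinear polynomials $a_1,\dots,a_8$ on $\mathbb R^8$, numbers $\gamma,\zeta\in(0,1/10]$, and an integer $L$ with the following properties. Each $a_j$ is independent of $u_j$, and $|a_j|\le\tau^2$ on $\{-1,1\}^8$. If $|u_j(0)|\le\zeta$ and
$$\big|u_j(t+1)-u_j(t)-(1-u_j(t)^2)\,a_j(u(t))\big|\le\zeta$$
for all $j$ and $t$, then $|u_j(t)|\le1/10$ throughout, and $u_1$ varies by at least $\gamma$ over any $L$ consecutive steps.

Define $g(c,b,e)$ by the following table. Raising $b$ increases $g$ by at least $1$.

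| $(c,e)$ | $(-1,-1)$ | $(-1,1)$ | $(1,-1)$ | $(1,1)$ |
|---|---|---|---|---|
| $b=-1$ | 4 | 0 | 1 | 0 |
| $b=1$ | 5 | 2 | 2 | 22 |

**Lemma 5:** For $\kappa,\gamma\in(0,1/10]$, there are $\zeta_1>0$ and $t_*$ with the following property. Let $P_t$ be Markov chains on $(c,b,e)$ such that:

- the mean of $c$ always lies in $[-1/10,1/10]$;
- the pair marginals of $P_0$ are within $\zeta_1$ of uniform;
- the pair marginals of $P_{t+1}$ are within $\zeta_1$ of those of a pdf $W_tP_t$, where $1/2\le W_t\le2$ and $W_t-\kappa g$ depends only on $c$.

Then $P_t(b\ne c)\le\gamma/8$ for all $t\ge t_*$.

*Layout of the string:* The string consists of ten *units*, in the order
$$(c_1,b,e),\ c_2,\ \dots,\ c_8,\ y,\ \tilde y,\qquad y,\tilde y\in\{-1,1\}^n.$$
Between consecutive units we insert three bits: an *idle bit*, a *spacer*, and another idle bit. The total length is $2n+37$.

Let $c=(c_1,\dots,c_8)$ be the clock bits. Let $\xi$ consist of $c$, $b$, $e$, and the nine spacers, so that $\xi$ has $19$ bits. Let $Z(\xi)$ count the spacers equal to $-1$. Let $\chi(\xi)$ be the indicator of $b=-1$, and write $g=g(c_1,b,e)$.

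*Constants:* Apply Lemma 3 with $r=8+2^{19}$, and Lemma 4 with the resulting $\tau$. Put $\kappa_0=\tau/10$, and fix a rational $\kappa$ with $0<\kappa\le\min(\tau^2,\zeta/44)$. None of these choices depends on $n$. Define

$$H_0(c,c')=\tfrac12\sum_{j=1}^8(c_j-c_j')\big(a_j(c)+a_j(c')\big),$$
$$H(\xi,\xi')=H_0(c,c')+\kappa(g-g')-\kappa_0(Z-Z').$$

The first two terms of $H$ total at most $38\tau^2\le\kappa_0/8$ in absolute value, and $|H|\le\tau$.

If $c,c'$ are independent samples from a product pdf with means $u$, then

$$E[c_kH_0]=\tfrac12E[(c_k-c_k')H_0]=(1-u_k^2)a_k(u). \tag{6}$$

Indeed, a term with $j\ne k$ in the middle expression changes sign when $c_j$ and $c_j'$ are exchanged. The term with $j=k$ gives the right side by multilinearity.

*The function:* Let $\ell=\lceil\log_2(n/\eta)\rceil$. Choose $3\ell$ disjoint blocks of nine bits among $y_2,\dots,y_{n-1}$. Use their parities as the binary digits of three numbers $U_1,U_2,U_3\in[0,1)$, with $\ell$ digits each.

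List the monomials $y_i$ and $y_iy_{i+1}$ as $T_1(y),\dots,T_{2n-1}(y)$. Put
$$\Pi=T_k(y)T_k(\tilde y),\qquad k=1+\lfloor(2n-1)U_2\rfloor.$$

Define $\omega(x)=(\alpha,\beta,\varphi)$ as follows, where $1\le j\le8$ and $\bar\xi$ ranges over $\{-1,1\}^{19}$:

$$\alpha_j=\tau c_j,\qquad \beta_j=\frac{a_j(c)}{2\tau},\qquad \alpha_{\bar\xi}=\frac{\chi(\xi)\,\Pi\,H(\xi,\bar\xi)}{n},\qquad \beta_{\bar\xi}=\frac{1[\xi=\bar\xi]}{n},$$
$$\varphi=\tfrac12\sum_jc_ja_j(c)+\kappa g-\kappa_0Z.$$

For large $n$, all entries lie in $[-\tau,\tau]$. For two strings, the right side of (5) equals

$$H(\xi,\xi')\big[1+n^{-2}(\chi\Pi+\chi'\Pi')\big]. \tag{7}$$

Put
$$F_0=D(\omega,U_1)+U_3,\qquad F=\begin{cases}J,& b=1\text{ and }\tilde y=\mathbf 1,\\ F_0,&\text{otherwise.}\end{cases}$$
Let $F_1$ be the pair $(F,\text{number of ones})$, ordered lexicographically. Finally, $f$ orders strings by $F_1$ and breaks ties by binary value. It is injective and computable in polynomial time. The pair $F_1$ takes at most $R=(J2^\ell+1)(N+1)=N^{O(1)}$ values.

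### C. Behavior of $\Phi_1$

*Proof of 1) in Theorem 2:* Divide the bits into three groups: first $b$, then the bits of $\tilde y$, then all the others. If all earlier groups equal $\mathbf 1$, raising a bit does not decrease $F$, for the following reasons.

- Raising $b$ increases $\varphi$ by at least $\kappa$ and changes the other entries of $\omega$ by at most $1/n$. So Lemma 3 applies for $n\ge3/\kappa$. Also $F_0<J$.
- If $b=1$, then $F_0$ does not depend on $\tilde y$.
- If $b=1$ and $\tilde y=\mathbf 1$, then $F$ is constant.

In each case $F_1$ strictly increases. In particular, $\mathbf 1$ is the only local maximum.

Fix a bit $i$, let $\theta=p(x_i=1)$, and let $Q$ be the probability that all earlier groups equal $\mathbf 1$. Write $X_\pm$ for $X$ with bit $i$ set to $\pm1$. By (3),
$$\hat\theta=\theta+\theta(1-\theta)G,\qquad G=E\operatorname{sgn}\big(f(X_+)-f(X'_-)\big).$$

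With probability $Q^2$, the earlier groups equal $\mathbf 1$ in both samples. On that event the sign is at least
$$\operatorname{sgn}\big(F_1(X_-)-F_1(X'_-)\big)+1\big[F_1(X_-)=F_1(X'_-)\big].$$
The first term has conditional mean zero. The second has conditional mean at least $1/R$, by the Cauchy–Schwarz inequality. Hence
$$G\ge Q^2/R-(1-Q^2).$$

This has two consequences. First, $\hat\theta\ge Q^2\theta$ always. Second, if $Q\ge1-1/(8R)$, then $G\ge1/(2R)$, and $\log(\theta/(1-\theta))$ increases by at least $\log(1+G)\ge1/(4R)$.

Put $N_1=N+\log(1/\varepsilon)$. We show by induction over the three groups that every bit satisfies
$$\log\frac{\theta(t)}{1-\theta(t)}\ge\frac t{4R}-N_1^{O(1)}\qquad\text{for all }t. \tag{8}$$
For the first group, $Q=1$. For a later group, the induction hypothesis gives $Q\ge\exp(-N_1^{O(1)})$ at all times, and $Q\ge1-1/(8R)$ after $N_1^{O(1)}$ steps. During those steps, $\theta\ge\exp(-N_1^{O(1)})$ by the first consequence. Afterward the second consequence applies. This proves (8), and a union bound over the bits proves 1). ■

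### D. Behavior of $\Phi_2$

*Proof of 2) in Theorem 2:* Let $(p_t)$ be an $\eta$-orbit, with expectations $E_t$. The constant $C_1\ge16$ is fixed in Step 3. Implied constants do not depend on $n$ or on time. Put
$$v_k(t)=E_tT_k(y),\qquad \tilde v_k(t)=E_tT_k(\tilde y).$$

Call a time *good* if all these numbers are at most $n^{-9}$ in absolute value. Time $0$ is good. We assume that the times $0,\dots,t^*$ are good and prove that $t^*+1$ is good. The one-step estimates below are for $t\le t^*$.

*Step 1) Removing ties.* By (1), the density of $y$ relative to the uniform pdf is
$$1+\sum_kv_kT_k(y)+O(n^{-16})=1+O(n^{-8}), \tag{9}$$
and similarly for $\tilde y$. So the events $U_3=U_3'$ and $\tilde y=\mathbf 1$ have probability $O(\eta)$. Put $S=\operatorname{sgn}(F_0(X)-F_0(X'))$. By (3), every function $T$ of two adjacent bits with $|T|\le1$ satisfies
$$E_{t+1}T=E_tT+E_t[T(X)S]+O(\eta). \tag{10}$$

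*Step 2) Equations of motion.* Let $q_t$ be the product of the marginals of $p_t$ on the ten units and the nine spacers. Let $\delta_t$ be its distance from the joint law of these bits under $p_t$. Put $\epsilon_n=1/(n^2(2n-1))$.

We claim that the following hold, each with error $O(\delta_t+n^{-16})$:

$$E_{t+1}T=E_tT+E_{q_t}[T(\xi)H(\xi,\xi')], \tag{11}$$
$$\hat v_k=v_k+\epsilon_nE_{q_t}[\chi H]\,\tilde v_k,\qquad \hat{\tilde v}_k=\tilde v_k+\epsilon_nE_{q_t}[\chi H]\,v_k. \tag{12}$$

Here $T$ is a function of one bit of $\xi$, or of two adjacent bits of $\xi$, with $|T|\le1$.

To see this, replace $p_t$ by $q_t$ in the last expectation of (10). Then $\xi,\xi',y,\tilde y,y',\tilde y'$ are independent. Expand the four densities by (9), keeping the constant and linear terms. It remains to average $S$, times a monomial of degree at most four, over uniform $y,\tilde y,y',\tilde y'$.

Condition on $U_1,U_2,U_3$. This fixes the index in $\Pi$, and the integrand then depends on at most eight bits of $y$. Each parity block has nine bits, so the conditioning does not change the joint law of any eight bits. The same holds for $y'$. We may therefore treat all six numbers $U_i,U_i'$ as independent of each other and of the strings.

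Averaging over $U_3,U_3'$ replaces $S$ by $\operatorname{sgn}(D-D')$. Averaging over $U_1,U_1'$ gives (7), with error $O(2^{-\ell})$. Averaging over $U_2,U_2'$ then gives
$$H(\xi,\xi')\Big[1+\epsilon_n\sum_k\big(\chi T_k(y)T_k(\tilde y)+\chi'T_k(y')T_k(\tilde y')\big)\Big],$$
with error $O(n2^{-\ell})=O(\eta)$. Under the uniform pdf, the $T_k$ are orthonormal and have mean zero. Also $E_{q_t}H=0$ by antisymmetry. This gives (11) and (12).

*Step 3) The units stay nearly independent.* Let $\iota_t$ be the largest of $|E_tx_j|$ and $|E_tx_jx_{j\pm1}|$ over the idle positions $j$. Let $\sigma_t=E_tZ$. We obtain $q_t$ by cutting all edges at the idle bits, or all edges at the spacers, and then discarding the idle bits. By (2),
$$\delta_t=O(\min(\iota_t,\sigma_t)). \tag{13}$$
The idle bits will control early times, and the spacers will control late times.

The variable $S$ does not depend on an idle bit $x_j$. Cutting the two edges at $j$ moves the law of $X$ by at most $4\iota_t$ and makes $x_j$ independent of all other bits. So $|E_t[T(X)S]|\le5\iota_t$ for $T=x_j$ and for $T=x_jx_{j\pm1}$. By (10), $\iota_{t+1}\le6\iota_t+O(\eta)$. Hence $\iota_t=O(6^t\eta)$.

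By (11), the probability $\theta$ that a given spacer equals $1$ satisfies
$$\hat\theta=\theta+\kappa_0\theta(1-\theta)+O(6^t\eta+n^{-16}).$$
Thus there is a constant $t_0$ such that, for large $n$, we have $\sigma_{t_0}\le1/2$ once time $t_0$ is reached.

For later times we work directly with $p_t$. By (9) and the Markov property, the law of $y_2,\dots,y_{n-1}$ given $\xi$ is within $O(n^{-8})$ of uniform. Setting all $\alpha_{\bar\xi}$ and $\beta_{\bar\xi}$ to zero changes $D(\omega,U_1)$ only if $U_1$ lies within $O(1/n)$ of one of $J$ thresholds determined by $\xi$. Therefore
$$E_t[S\mid\xi,\xi']=H(\xi,\xi')+O(1/n).$$
Apply (10) to each spacer and use the bound $\kappa_0/8$ on the first two terms of $H$. For large $n$,
$$\sigma_{t+1}\le\sigma_t-\kappa_0\operatorname{Var}_tZ+\tfrac14\kappa_0\sigma_t+O(\eta).$$
Since $Z$ is a nonnegative integer, $\operatorname{Var}_tZ\ge\sigma_t-\sigma_t^2\ge\sigma_t/2$ whenever $\sigma_t\le1/2$. By induction, $\sigma_t=O((1-\kappa_0/4)^t+\eta)$.

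Now use (13), with the bound on $\iota_t$ while $6^t\le\eta^{-1/2}$ and the bound on $\sigma_t$ afterward. We get $\delta_t=O(\eta^{1/C_0})$, where $C_0\ge1$ depends only on $\kappa_0$. Fix $C_1=16C_0$. The errors in (11) and (12) are then $O(n^{-16})$.

*Step 4) The probability of $b=-1$ oscillates.* Let $u_j(t)=E_tc_j$. Under $q_t$, the clock bits are independent of each other and of the spacers. By (6) and (11), the recursion of Lemma 4 holds with error at most $22\kappa+O(n^{-16})\le\zeta$. So $|u_1|\le1/10$, and $u_1$ varies by at least $\gamma$ over any $L$ steps.

By (11), Lemma 5 applies to the unit $(c_1,b,e)$, with
$$W_t=1+E_{q_t}[H\mid c_1,b,e].$$
Put $\psi_t=E_t\chi$. For $t\ge t_*$, it lies within $\gamma/8$ of $(1-u_1(t))/2$. Hence $\psi_t$ varies by at least $\gamma/4$ over any $L$ steps after time $t_*$.

Put $\Delta_t=\psi_{t+1}-\psi_t$. By the Cauchy–Schwarz inequality, each such window contributes at least $\gamma^2/(16L)$ to $\sum\Delta_t^2$. So there is a constant $C_3>0$ with
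$$\sum_{t=t_1}^{t_2-1}\Delta_t^2\ge\frac{t_2-t_1}{C_3}-C_3\qquad(0\le t_1\le t_2\le t^*+1). \tag{14}$$

*Step 5) The oscillation confines $y$ and $\tilde y$.* Taking $T=\chi$ in (11) gives $E_{q_t}[\chi H]=\Delta_t+O(n^{-16})$. Put $v^\pm=v_k\pm\tilde v_k$. By (12),
$$v^\pm(t+1)=(1\pm\epsilon_n\Delta_t)\,v^\pm(t)+O(n^{-16}).$$

The sum of the $\Delta_t$ telescopes, and $\log(1+z)\le z-z^2/3$ for $|z|\le1/2$. Together with (14), this gives, for both signs,
$$\prod_{t=t_1}^{t_2-1}(1\pm\epsilon_n\Delta_t)\le\exp\Big(\epsilon_n-\frac{\epsilon_n^2}3\sum_{t=t_1}^{t_2-1}\Delta_t^2\Big)=O\Big(\exp\Big(-\frac{\epsilon_n^2(t_2-t_1)}{3C_3}\Big)\Big).$$
Summing the initial value and the errors against this geometric bound yields
$$|v^\pm(t^*+1)|=O(\epsilon_n^{-2}n^{-16})=O(n^{-10}).$$
For large $n$, time $t^*+1$ is good. This completes the induction.

By Step 4, $u_1(t)$ does not converge, so neither does $p_t$. By the Markov property and (9),
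$$p_t(x)\le p_t(y,\tilde y)\le\frac{p_t(y)\,p_t(\tilde y)}{p_t(\tilde y_1)}\le3\cdot4^{-n}<2^{39-N}.\qquad■$$

### E. Consequences

**Corollary 6:** Let $f$ and $\eta$ be as in Theorem 2.

1) $\Phi_2$ has a nonempty, compact, asymptotically stable invariant set that contains no fixed point. Its basin contains a neighborhood of the uniform pdf.

2) Start the finite population FDA of [1] at the uniform pdf, with $\lambda$ samples and $\mu$ tournaments per generation. The probability that it samples the optimum within $t$ generations is at most
$$t\Big[16N\exp\Big(-\frac{\eta^2\min(\lambda,\mu)}{288}\Big)+\lambda2^{39-N}\Big].$$

*Proof:* 1) Consider the finite sequences in $PF(2)$ that start at distance less than $\eta$ from the uniform pdf and satisfy $d(p_{t+1},\Phi_2(p_t))<\eta$. Let $\mathcal U$ be the set of their endpoints. It is open in the compact space $PF(2)$ and contains the $\eta$-neighborhood of $\Phi_2(\mathcal U)$. By continuity, $\Phi_2(\overline{\mathcal U})\subset\mathcal U$. Hence $\bigcap_t\Phi_2^t(\overline{\mathcal U})$ is an asymptotically stable invariant set that attracts $\mathcal U$. A fixed point in $\mathcal U$ would give a convergent $\eta$-orbit.

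2) We may assume $\lambda\ge12/\eta$, since otherwise the bound exceeds $1$. Fix values for two adjacent bits. Given the population, the probability that a tournament winner has these values changes by at most $2/\lambda$ when one sample changes. Its expectation is within $1/\lambda$ of the probability under $p_t^s$.

Apply McDiarmid's inequality to the samples and Hoeffding's inequality to the tournaments, each with deviation $\eta/12$. The selected frequency is then within $\eta/4$ of its value under $p_t^s$, except with probability $4\exp(-\eta^2\min(\lambda,\mu)/288)$. There are fewer than $4N$ such frequencies per generation. As long as none fails, the run is an initial segment of an $\eta$-orbit, and Theorem 2 applies. ■

Thus, with a suitable polynomial population size, FDA needs exponentially many generations with high probability.

**Theorem 7:** For all large $n$, with $N$ and $\eta$ as in Theorem 2, there is an injective function on $\Omega$ for which no $\eta$-orbit of $\Phi_1$ converges. Every such orbit satisfies $p_t(x)\le2^{39-N}$ for all $x$ and $t$.

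*Proof:* In the construction, let $\chi$ be the indicator of $c_1=-1$. Repeat Section IV-D, using (10)–(12) only for functions of one bit. All bits are independent, so $\delta_t=0$ and Step 3 is not needed. In Step 4, $\psi_t=(1-u_1(t))/2$, so (14) follows from Lemma 4 alone. Step 5 bounds the means of the bits of $y$ and $\tilde y$. The remaining $v_k$ and $\tilde v_k$ are products of two such means. ■

*Remark 2:* Theorem 7 shows that the limit model of UMDA need not converge either, even for an injective function and an open set of initial pdfs. It concerns the map $\Phi_1$ and makes no claim about the differential equation in [8].

## V. Conclusion

We have shown that the advantage of FDA found in [1] holds for exponentially stable fixed points on every objective function, but fails for attractors. There are unimodal functions on which the limit model of UMDA succeeds from every positive initial pdf, while that of FDA with a fixed chain is robustly trapped from the uniform pdf. Comparing the stable fixed points of two EDAs is therefore not enough to compare the algorithms.

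Our functions are artificial and the constants are very large. The polynomial bound for UMDA concerns its limit model only. The following problems remain open.

- Find the smallest $N$ for which such a trap exists.
- Decide whether a similar trap exists when the chain or network is learned in every generation.
- Decide whether a nondegenerate fixed point can be asymptotically stable at a rate slower than exponential.

## Appendix

*Proof of Lemma 3:* For $1\le j\le r$, define vectors supported on the faces $4j-3,\dots,4j$ by
$$A_j=(1,-2,1,0),\qquad B_j=(0,1,-2,1).$$
Let $\mathbf e$ have entry $1$ at face $J-1$, entry $-1$ at face $0$, and zeros elsewhere. Put
$$\pi_\omega=\frac{\mathbf 1}J+\frac{J\varphi}{2(J-1)}\,\mathbf e+\sum_j\big(\alpha_jB_j+\tfrac12\beta_jA_j\big).$$
The entries sum to $1$ and are at least $1/J-3\tau=0$.

Consider the antisymmetric form $[\pi,\pi']=\sum_{i,i'}\operatorname{sgn}(i-i')\pi_i\pi'_{i'}$. Direct computation gives $[B_j,A_j]=2$ and $[\mathbf e,\mathbf 1]=2(J-1)$. All other pairings of distinct vectors in the list vanish, because $A_j$ and $B_j$ have zero sum and zero first moment. This proves 1).

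Below the last face, the cumulative sums of $\mathbf e$ equal $-1$. Those of $A_j$ and $B_j$ lie in $\{-1,0,1\}$, and at each face they are nonzero for at most one $j$. Under the hypothesis of 2), no cumulative sum of $\pi_{\omega'}$ exceeds that of $\pi_\omega$. This proves 2). ■

*Proof of Lemma 4:* We choose a large integer $K$, and then a small $h>0$ that is the cube of a rational. Constants in $O_K$ may depend on $K$, and those in $O$ may not. Put $\gamma=h^{2/3}$ and $\zeta=h^7$.

Introduce $z\in\mathbb C^4$, with indices modulo $4$, by $u_{2k-1}+iu_{2k}=\gamma(z_k-1)$. Define $a_{2k-1}+ia_{2k}=\gamma V_k$, where
$$V_k=ihz_k-\tfrac12h^2z_{k+1}\bar z_{k+2}z_{k+3}+Kh\big[(z_{k+1}-z_{k+2})\operatorname{Re}z_{k+3}+(z_{k+3}-z_{k+2})\operatorname{Re}z_{k+1}\big].$$
Each $a_j$ is multilinear and independent of $u_j$. On $\{-1,1\}^8$ we have $|z_k|=O(1/\gamma)$. So $|a_j|=O_K(h+h^2/\gamma^2+h/\gamma)=O_K(h^{1/3})$, which is at most $\tau^2$ for small $h$.

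For bounded $z$, the recursion reads
$$\hat z=z+V(z)+Y(z)+O(h^6),$$
where $Y$ comes from the factors $-u_j^2$. Both $Y$ and its first derivatives are $O_K(h^{7/3})$. Moreover, $Y$ maps the diagonal $\mathbb C\mathbf 1$ into itself.

Let $(Mw)_k=w_{k+1}-2w_{k+2}+w_{k+3}$. This operator vanishes on the diagonal, and its other eigenvalues are $\nu_1=2$ and $\nu_2=-4$. Write $z=m\mathbf 1+w$, where $w=w^{(1)}+w^{(2)}$ is split into these two eigenspaces.

At the diagonal, the bracket in $V_k$ vanishes and has linearization $(\operatorname{Re}m)(Mw)_k$. The linearization of the cubic term preserves both eigenspaces, since cyclic shifts and conjugation commute with $M$. Hence, for $1/2\le|m|^2\le2$ and $\|w\|\le h^2$,

$$\hat m=m\big(1+ih-\tfrac12h^2|m|^2\big)+O_K(h^{7/3}), \tag{15}$$
$$\hat w^{(l)}=(1+ih+Kh\nu_l\operatorname{Re}m)\,w^{(l)}+O\big(h^2\|w^{(l)}\|\big)+O_K\big(h^{7/3}\|w\|+h^6\big). \tag{16}$$

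By (15),
$$|\hat m|^2=|m|^2+h^2|m|^2(1-|m|^2)+O_K(h^{7/3}).$$
The main part is increasing in $|m|^2$ and maps $[1/2,2]$ into $[1/2+h^2/4,\,2-2h^2]$. So $1/2\le|\hat m|^2\le2$.

To control $w$, put
$$\Lambda=\exp\big(\tfrac12K^2h\operatorname{Im}(m^2)\big)\sum_{l=1}^2\exp(-K\nu_l\operatorname{Im}m)\,\|w^{(l)}\|.$$
For $h$ small in terms of $K$, we have
$$\log|1+ih+Kh\nu_l\operatorname{Re}m|=Kh\nu_l\operatorname{Re}m-\tfrac12K^2h^2\nu_l^2(\operatorname{Re}m)^2+O(h^2),$$
$$\operatorname{Im}(\hat m-m)=h\operatorname{Re}m+O(h^2),\qquad \operatorname{Im}(\hat m^2-m^2)=2h\operatorname{Re}(m^2)+O(h^2).$$

Set aside the last error term in (16). The terms of order $h$ cancel, and $\nu_l^2\ge4$. So each summand of $\Lambda$ is multiplied by at most
$$\exp\Big(K^2h^2\big[\operatorname{Re}(m^2)-2(\operatorname{Re}m)^2\big]+O(Kh^2)\Big)=\exp\big(-K^2h^2|m|^2+O(Kh^2)\big).$$
Fix $K$ so large that this is at most $\exp(-3h^2)$. Restoring the error term gives, for small $h$,
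$$\hat\Lambda\le(1-h^2)\Lambda+O_K(h^6).$$

Since $\|w\|=O_K(\Lambda)$, the region $1/2\le|m|^2\le2$, $\Lambda\le h^3$ lies where (15) and (16) hold. It is therefore invariant, and it contains the initial point. In this region, $|u_j|\le3\gamma\le1/10$.

By (15), the argument of $m$ advances by $h+O(h^2)$ in each step. Over $L=\lceil7/h\rceil$ steps, $\operatorname{Re}m$ thus takes a value above $0.6$ and a value below $-0.6$. So $u_1$ varies by at least $\gamma$. ■

*Proof of Lemma 5:* Put
$$\theta_1=P(b=1\mid c=1),\qquad \theta_2=P(e=-1\mid b=-1),$$
$$\theta_3=P(e=1\mid b=1),\qquad \theta_4=P(b=-1\mid c=-1).$$
We use the identity (4). By the Markov property, the part of $W_t$ that depends only on $c$ cancels from its numerator. Hence
$$\hat\theta_i=\theta_i+\kappa\theta_i(1-\theta_i)G_i/\overline W_i+O\big(\zeta_1/\min(\theta_1,\theta_4)\big),$$
where $1/2\le\overline W_i\le2$. From the table,
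$$G_1=2+20\theta_3-\theta_2,\qquad G_2=1+3P(c=-1\mid b=-1),$$
$$G_3=23P(c=1\mid b=1)-3,\qquad G_4=4\theta_2+3\theta_3-5.$$

Put $\epsilon=\gamma/8$. We use one elementary fact. Let $0<\theta_*<1-\epsilon$, and suppose that a sequence in $[0,1]$ starts at or above $\theta_*$ and satisfies
$$\hat\theta\ge\theta+\tfrac12\kappa\theta(1-\theta)-\tfrac14\kappa\theta_*\epsilon.$$
Then it stays at or above $\theta_*$, and it is at least $1-\epsilon$ from time $\lceil4/(\kappa\theta_*\epsilon)\rceil$ on. Indeed, the right side is increasing in $\theta$, and it exceeds $\theta$ by at least $\kappa\theta_*\epsilon/4$ on $[\theta_*,1-\epsilon]$.

We always have $G_1,G_2\ge1$. If $\theta_1\ge0.45$, then $P(c=1\mid b=1)\ge0.45^2$, so $G_3\ge1$. Apply the fact with $\theta_*=0.45$. It gives $\theta_1,\theta_2,\theta_3\ge1-\epsilon$ from a time $t_1$ that does not depend on $\zeta_1$.

Until then, $\hat\theta_4\ge\theta_4/4-O(\zeta_1)$, so $\theta_4\ge5^{-t_1-1}$ if $\zeta_1$ is small. From time $t_1$ on, $G_4\ge2-7\epsilon\ge1$, and the fact applies to $\theta_4$ with $\theta_*=5^{-t_1-1}$.

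Choose $\zeta_1$ so small that the error terms are admissible in both applications whenever $\min(\theta_1,\theta_4)\ge5^{-t_1-1}$. All these bounds then hold together by induction on $t$. From some time $t_*$ on, $\theta_1,\theta_4\ge1-\epsilon$, and hence $P_t(b\ne c)\le\epsilon$. ■
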